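# Limits of Symmetric Low-Rank Regularization from Matrix–Vector Products in i.i.d. Rayleigh MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian rank-$K$ update can lower the condition number of an $N\times N$ Gram matrix to the interlacing bound, provided that the extreme eigenvectors are known. This paper determines how close one can come to that bound using only the trace and adaptive matrix–vector products, keeping the best of $L$ candidate updates. The channel is $N\times(N+a)$ i.i.d. Rayleigh with $a$ fixed.

For fixed $K,L$ and large $N$, the optimal tail exponent of the condition number is exactly $a+1+\sum_{k=1}^{K}\min\{L,a+2k+1\}$. It is attained with no products, and $N-2KL-4$ products do not improve it. It equals the exponent of the interlacing bound exactly when $L\ge a+2K+1$.

For $K=\lfloor\gamma N\rfloor$, with $N\to\infty$ and then $\gamma\to0$, the optimal condition number from $o(N)$ products and $e^{o(N^2)}$ candidates is asymptotic to $C_\star N^2/K^2$, where $C_\star\approx11.55$ is an explicit algebraic number. This is about $7.12$ times the interlacing bound. It is attained by subtracting about $4.30K$ from $K$ diagonal entries.

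## I. Introduction

Zero-forcing precoding requires the inverse of the Gram matrix $A=HH^H$ of the channel $H$. Iterative inversion parallelizes well, but it slows down as the condition number $\kappa(A)$ grows. Nearly square channels are therefore difficult.

Wang, Ma and Tafazolli [1] address this with symmetric rank-1 regularization (SR-1R). They invert $A-\xi bb^H$ and recover $A^{-1}$ by the Sherman–Morrison formula. Let $\lambda_0\ge\dots\ge\lambda_{N-1}$ be the eigenvalues of $A$. Interlacing gives, for every update $E$ of rank at most $K$,

$$\|A+E\|\ge\lambda_K,\qquad \kappa(A+E)\ge\kappa_{\rm int}\triangleq\frac{\lambda_K}{\lambda_{N-K-1}}.\tag{1}$$

For $K=1$, they attain (1) using the extreme eigenvectors. Their power iteration-assisted (PIA) method estimates these eigenvectors with a few matrix–vector products. Its enhanced version, e-PIA, keeps the best of $L$ randomly started runs. In their square Rayleigh simulations, PIA stays away from the bound while e-PIA comes close. Their appendix leaves the design for $K>1$ open.

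We ask what products, candidates and rank can each contribute, over all algorithms. For $N\times(N+a)$ i.i.d. Rayleigh channels with fixed $a$, and Hermitian updates, the contributions are as follows.

*1) The exact tail exponent at fixed rank.* For fixed $K,L$ and large $N$, the best possible decay of the probability that the regularized condition number exceeds $tN^2$ has exponent

$$d=a+1+\sum_{k=1}^{K}\min\{L,\;a+2k+1\}.\tag{2}$$

Candidates drawn without looking at the channel attain $t^{-d}$, with an extra factor $\log t$ for $K$ exceptional values of $L$ (Theorem 1). No algorithm using the trace and at most $N-2KL-4$ products has a larger exponent (Theorem 2). For square channels and $K=1$, PIA therefore has exponent at most 2, while (1) has exponent 4. Three candidates are necessary and sufficient to reach 4.

*2) The exact constant at proportional rank.* Let $K=\lfloor\gamma N\rfloor$, with $N\to\infty$ and then $\gamma\to0$. A negative diagonal update achieves $\kappa\approx11.55\,N^2/K^2$ (Theorem 3). This constant is optimal among algorithms with $o(N)$ products and $e^{o(N^2)}$ candidates (Theorem 4). In the same limit, $\kappa_{\rm int}\approx1.62\,N^2/K^2$, so a loss of about $8.5$ dB is unavoidable.

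## II. System Model, Prior Art, and Problem Analysis

### A. Channel Model and Regularization Schemes

Let $\mathcal W_n(p)$ be the law of $XX^H$, where $X\in\mathbb C^{n\times p}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. We call such an $X$ standard Gaussian. Throughout, $A\sim\mathcal W_N(N+a)$ for a fixed integer $a\ge0$. We write $\|\cdot\|$ for the spectral norm, $\sigma_{\min}$ for the least singular value, and $\overline W=W/\operatorname{tr}W$. Singular matrices have $\kappa=\infty$.

**Definition.** A *$(q,K,L)$-scheme*, with $K,L\ge1$, is a measurable randomized algorithm that receives $\operatorname{tr}A$, makes $q$ adaptive queries $v\mapsto Av$, and outputs Hermitian matrices $E_1,\dots,E_L$ of rank at most $K$. Its performance is

$$\hat\kappa\triangleq\min_{1\le l\le L}\kappa(A+E_l).$$

Computation is unrestricted, the best candidate is identified for free, and $A+E_l$ may be indefinite. With $\tau$ power steps per eigenvector, PIA is a $(2\tau,1,1)$-scheme and e-PIA is a $(2\tau L,1,L)$-scheme.

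Suppose a Hermitian matrix $R$ has an invertible leading block $P$, lower-left block $Q$, and Schur complement $S$. Then $R$ is invertible exactly when $S$ is, and

$$R^{-1}=(P^{-1}\oplus0)+TS^{-1}T^H,\qquad T=\begin{bmatrix}-P^{-1}Q^H\\ I\end{bmatrix}.\tag{3}$$

In particular, $S^{-1}$ is a block of $R^{-1}$, so $\sigma_{\min}(R)\le\sigma_{\min}(S)$.

We use these classical facts about $W\sim\mathcal W_n(p)$ with $p\ge n$ [2], [3].

- **(W1)** The law is unitarily invariant, and $\operatorname{tr}W\sim\mathrm{Gamma}(np)$ is independent of $\overline W$.
- **(W2)** Partition $W$ as above, with $P$ of size $k$. Then $P\sim\mathcal W_k(p)$, the matrix $QP^{-1/2}$ is standard Gaussian, $S\sim\mathcal W_{n-k}(p-k)$, and the three are independent. In particular, $1/(W^{-1})_{ii}\sim\mathrm{Gamma}(p-n+1)$.
- **(W3)** The eigenvalue density is proportional to $\prod_i\mu_i^{p-n}e^{-\mu_i}\prod_{i<k}(\mu_k-\mu_i)^2$.
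- **(W4)** For fixed $p-n$, the empirical spectrum of $W/n$ converges almost surely to the Marchenko–Pastur density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. Also $\|W\|/n\to4$ almost surely, with all moments bounded.

### B. Prior Art Analysis

*1) Updates with spectral knowledge.* Greif and Varah [4] express the least condition number under a small-rank modification through a few eigenpairs. For $2K<N$, the bound (1) is attained by applying the two-eigenvector construction of [1] to each pair $(\lambda_i,\lambda_{N-1-i})$, $i<K$. Taking $\xi$ equal to the sum of the pair gives eigenvalues $\pm\theta$, and rotating $b$ makes $\theta=\lambda_K$. The difficulty therefore lies in finding the update.

*2) Randomized updates.* Pan, Qian and Zheng [5] and Shah and Silwal [6] bound the condition number after a random low-rank update of a general matrix. Those bounds concern a single update and do not address what adaptive queries could gain.

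*3) Query lower bounds.* Braverman, Hazan, Simchowitz and Woodworth [7] showed that adaptive products leave a fresh Wishart block. This idea underlies Lemma 1; see [8] for later uses. The closest result is that of Zhang et al. [9]. They show that a Wishart matrix keeps small eigenvalues on the complement of an adaptively chosen subspace, and deduce constant-probability lower bounds for low-rank approximation. Here we need rare-event probabilities for a whole list, exact constants, and indefinite updates. Theorem 3 shows that an indefinite update can beat the bound that compression gives for positive definite matrices.

*4) Selection diversity.* The exponent $(K+1)(a+K+1)$ of $\kappa_{\rm int}$ is also the maximal diversity order of zero-forcing with antenna selection when $K$ antennas are discarded [10].

To our knowledge, neither the trade-off (2) nor the constant $C_\star$ was previously known.

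### C. Problem Analysis

Both lower bounds begin by removing adaptivity. Let $\mathcal F$ be the σ-field generated by the scheme's random seed, the trace and the answers. Put $n=N-q\ge1$. The next lemma adapts the decomposition of [7] to a known trace.

**Lemma 1.** *In an $\mathcal F$-measurable orthonormal basis, $A=A_0+(0\oplus W)$, where:*

- *$A_0\succeq0$ is $\mathcal F$-measurable, has rank $q$, and has a positive definite leading $q\times q$ block;*
- *$W\sim\mathcal W_n(n+a)$, its trace is $\mathcal F$-measurable, and $\overline W$ is independent of $\mathcal F$.*

*These properties survive any $\mathcal F$-measurable rotation of the last $n$ coordinates.*

*Proof.* The case $q=0$ and the rotation statement follow from (W1). For the induction step, we may assume that the queries are orthonormal. Rotate so that the new query is the first of the last $n$ basis vectors. The new information is the first column $w$ of $W$, or equivalently $w/\operatorname{tr}W$.

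Let $W'$ be the Schur complement of the entry $w_1$ in $W$. Then $\operatorname{tr}W=\|w\|^2/w_1+\operatorname{tr}W'$. By (W1) and (W2), $\overline{W'}$ is independent of $(w,\operatorname{tr}W')$, and hence of $w/\operatorname{tr}W$. Both $\overline{W'}$ and $w/\operatorname{tr}W$ are functions of $\overline W$, so they are jointly independent of $\mathcal F$. Thus $\overline{W'}$ is independent of the enlarged σ-field. Adding $0\oplus ww^H/w_1$ to $A_0$ completes the step. ∎

**Lemma 2.** *Let $K<N$. To bound $\mathbb P(\hat\kappa\ge x)$ from below over all $(q,K,L)$-schemes, it suffices to treat schemes that admit $\mathcal F$-measurable Hermitian matrices $F_l$ of rank at most $K$ with*

$$\sigma_{\min}(A+E_l)\le\sigma_{\min}(W+F_l),\qquad 1\le l\le L.\tag{4}$$

*Proof.* Suppose the leading $q\times q$ block of $A_0+E_l$ is invertible, and let $F_l$ be its Schur complement. Its rank is $\operatorname{rank}(A_0+E_l)-q\le K$. The corresponding Schur complement of $A+E_l$ is $W+F_l$, which gives (4).

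In general, replace $E_l$ by $(1+\eta U)E_l$, where $U$ is an independent uniform variable on $(0,1)$. The determinant of the leading block of $A_0+sE_l$ is a nonzero polynomial in $s$, so the modified scheme satisfies (4) almost surely. As $\eta\to0$, its performance $\hat\kappa_\eta$ converges to $\hat\kappa$ in $[1,\infty]$. Hence $\mathbb P(\hat\kappa\ge x)\ge\limsup_{\eta\to0}\mathbb P(\hat\kappa_\eta\ge x)$. ∎

## III. Fixed Rank: Feasibility and Optimality Study

This section shows that (2) is the optimal tail exponent. The constants $c,C>0$ depend only on $(a,K,L)$ and may change from line to line. Put $\iota=1$ if $L\in\{a+3,a+5,\dots,a+2K+1\}$, and $\iota=0$ otherwise.

### A. Feasibility Study

**Theorem 1.** *Let $m=3d$ and $N>m$. Let $G_1,\dots,G_L\in\mathbb C^{m\times K}$ be standard Gaussian, independent of each other and of $A$. The $(0,K,L)$-scheme $E_l=0\oplus G_lG_l^H$ satisfies*

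$$\mathbb P(\hat\kappa\ge tN^2)\le C\,t^{-d}\log^{\iota}(2+t),\qquad t\ge1.$$

*Proof.* Let $W\sim\mathcal W_m(m+a)$ be the Schur complement of the leading $(N-m)\times(N-m)$ block $P$ of $A$. Denote its eigenvalues by $\mu_1\le\dots\le\mu_m$. Fix $0<\epsilon\le1$ and put $\delta_i=\mu_i+\epsilon$.

*Step 1: one candidate.* We claim that

$$\mathbb P\big(\sigma_{\min}(W+G_lG_l^H)\le\epsilon\mid W\big)\le C\,\mathbf 1\{\mu_1\le\epsilon\}\prod_{k=2}^{K+1}\Big(\epsilon+\frac{\epsilon}{\delta_k}\Big).\tag{5}$$

The event clearly requires $\mu_1\le\epsilon$. Work in an eigenbasis of $W$, and let $x_1^H,\dots,x_m^H$ be the rows of $G_l$. On the event, some diagonal entry of $(W+\epsilon I+G_lG_l^H)^{-1}$ is at least $1/(2m\epsilon)$. The Schur complement and Woodbury formulas give the reciprocal of that entry, so for some $i$,

$$\delta_i+x_i^H\Sigma_i^{-1}x_i\le2m\epsilon,\qquad \Sigma_i=I_K+\sum_{k\ne i}\frac{x_kx_k^H}{\delta_k}.$$

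Only indices with $\delta_i\le2m\epsilon$ can contribute. The vector $x_i$ is independent of $\Sigma_i$ and has bounded density. By the volume of an ellipsoid, each such index contributes at most $C\epsilon^K\,\mathbb E[\det\Sigma_i\mid W]$. The Cauchy–Binet formula gives

$$\mathbb E[\det\Sigma_i\mid W]\le C\sum_{J\not\ni i,\ |J|\le K}\ \prod_{k\in J}\delta_k^{-1}.$$

If $1\in J$, replace the index $1$ by $i$, using $\delta_1^{-1}\le2m\delta_i^{-1}$. Every product is then at most $2m\prod_{k=2}^{K+1}(1+\delta_k^{-1})$. This proves (5).

*Step 2: all candidates.* The candidates are independent given $W$. By (W3), the ordered eigenvalues have density at most $C\prod_k\mu_k^{a+2k-2}e^{-\mu_k}$. Integrate the $L$-th power of (5) against this bound, dropping the ordering.

The variable $\mu_1$ contributes $O(\epsilon^{a+1})$. For $2\le k\le K+1$ and $b=a+2k-1$, the variable $\mu_k$ contributes

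$$\int_0^\infty\mu^{b-1}e^{-\mu}\Big(\epsilon+\frac{\epsilon}{\mu+\epsilon}\Big)^Ld\mu\le\begin{cases}C\epsilon^{\min(b,L)},&b\ne L,\\ C\epsilon^{L}\log(2+1/\epsilon),&b=L.\end{cases}$$

The other variables contribute constants. Therefore

$$\mathbb P\big(\sigma_{\min}(W+G_lG_l^H)\le\epsilon\ \text{for all }l\big)\le C\epsilon^d\log^\iota(2+1/\epsilon).\tag{6}$$

*Step 3: return to dimension $N$.* Define

$$\rho=\operatorname{tr}W+\sum_l\|G_l\|_F^2,\qquad \Theta=\rho\min_l\|(W+G_lG_l^H)^{-1}\|\ge1.$$

Write $W=XX^H$ with $X$ standard Gaussian. Then $\rho$ is the squared length of the Gaussian vector $(X,G_1,\dots,G_L)$, and $\Theta$ depends only on its direction. So $\rho$ and $\Theta$ are independent. The event $\{\Theta\ge t,\ \rho\le1\}$ implies the event in (6) with $\epsilon=1/t$. Hence $\mathbb P(\Theta\ge t)\le Ct^{-d}\log^\iota(2+t)$, and after enlarging $C$ this holds for all $t>0$.

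Let $A_0=A-(0\oplus W)$, which is a function of $(P,Q)$. By (3), $\hat\kappa\le N^2Y\Theta$, where

$$Y=\frac{\|A_0\|+\rho}{N}\cdot\frac{\|P^{-1}\|+\|T\|^2}{N}\cdot\Big(1+\frac1\rho\Big)$$

is independent of $\Theta$. Each of the three factors has $m$-th moment at most $C$:

- For the first, use $\|A_0\|\le\|A\|$ and (W4).
- For the second, each diagonal entry of $P^{-1}$ is the reciprocal of a $\mathrm{Gamma}(m+a+1)$ variable. Minkowski's inequality gives $\|\operatorname{tr}P^{-1}\|_{L^m}\le CN$. Also $\|T\|^2\le1+\operatorname{tr}(\Gamma P^{-1}\Gamma^H)$, where $\Gamma=QP^{-1/2}$ is standard Gaussian and independent of $P$. Given $P$, this trace has $L^m$ norm at most $C\operatorname{tr}P^{-1}$.
- For the third, $\rho$ is a Gamma variable with shape greater than $m$.

Since $m=3d$, Hölder's inequality gives $\mathbb EY^d\le C$. Conditioning on $Y$ and applying the tail bound for $\Theta$ at $t/\max(Y,1)$ completes the proof. ∎

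### B. Optimality Study

**Theorem 2.** *Every $(q,K,L)$-scheme with $q\le N-2KL-4$ satisfies*

$$\mathbb P\big(\hat\kappa\ge t\,N(N-q)\big)\ge c\,t^{-d},\qquad t\ge1.$$

For $q\le N/2$ and $\iota=0$, Theorems 1 and 2 match up to constants, uniformly in $N$ and $t$. For $\iota=1$, they differ by a logarithmic factor.

The proof uses two lemmas. The first is a standard tube estimate, of the kind applied to condition numbers by Demmel [11].

**Lemma 3.** *Let $Z\subset\mathbb C^D$ be a complex algebraic cone of dimension at least $D-k$, where $k<D$. If $X$ is uniform on the unit sphere, then $\mathbb P(\operatorname{dist}(X,Z)\le r)\ge c_kr^{2k}$ for $0<r\le1$.*

*Proof.* Choose at most $c_k^{-1}r^{-2k}$ unit vectors forming an $r$-net of the sphere of $\mathbb C^{k+1}$ modulo phase. Let $U:\mathbb C^{k+1}\to\mathbb C^D$ be a Haar-random isometry. By the projective dimension theorem, its range contains a unit vector of $Z$. Hence some net point $y$ has $\operatorname{dist}(Uy,Z)\le r$. Each $Uy$ is uniform on the sphere, so a union bound gives the claim. ∎

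**Lemma 4.** *Let $m=KL+2$ and $S\sim\mathcal W_m(m+a)$. For all deterministic Hermitian $F_1,\dots,F_L$ of rank at most $K$,*

$$\mathbb P\big(\sigma_{\min}(\overline S+F_l)\le\epsilon\ \text{for all }l\big)\ge c\,\epsilon^d,\qquad0<\epsilon\le1.$$

*The constant does not depend on the $F_l$.*

*Proof.* *Step 1: a random scale.* The $F_l$ have a common null vector, which we take as the first basis vector. Put $p=m-1=KL+1$ and regard the $F_l$ as $p\times p$ matrices. By (W1) and (W2), the Schur complement of the first entry of $\overline S$ is $\beta V$. Here $V=XX^H$, the matrix $X$ is uniform on the unit Frobenius sphere of $\mathbb C^{p\times(p+a)}$, and $\beta$ is an independent Beta variable. By (3),

$$\sigma_{\min}(\overline S+F_l)\le\sigma_{\min}(\beta V+F_l).$$

*Step 2: every candidate misses a weak direction.* Choose subspaces $\mathcal S_l\subset\ker F_l$ of codimension $K$ in $\mathbb C^p$, and let $\mathcal S_l^*$ be their complex conjugates. The set

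$$Z=\{Y\in\mathbb C^{p\times(p+a)}:\ \ker Y^T\cap\mathcal S_l^*\ne0\ \text{for all }l\}$$

is an algebraic cone, since it is defined by vanishing minors. Let $j=1+\#\{1\le k\le K:a+2k+1\le L\}$, so that

$$d=j(a+j)+L(K+1-j).$$

In the Grassmannian of $j$-planes in $\mathbb C^p$, the planes meeting $\mathcal S_l^*$ nontrivially form a Schubert variety of codimension $K+1-j$. These $L$ varieties have a common point, because $p>KL$ forces $\bigcap_l\mathcal S_l^*\ne0$. The Grassmannian is smooth, so their intersection has dimension at least $j(p-j)-L(K+1-j)$.

For each plane in the intersection, the matrices $Y$ with $\ker Y^T$ equal to that plane form a subset of $Z$ of dimension $(p-j)(p+a)$. Different planes give disjoint subsets. Therefore

$$\dim Z\ge(p-j)(p+a)+j(p-j)-L(K+1-j)=p(p+a)-d.$$

Also $d\le a+p<p(p+a)$, so Lemma 3 applies. Put $\eta=1/(4L(K+1))$. With probability at least $c\epsilon^d$, we have $\operatorname{dist}(X,Z)^2\le\eta\epsilon$. On that event there are unit vectors

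$$x_l\in\ker F_l\quad\text{with}\quad x_l^HVx_l\le\eta\epsilon,\qquad 1\le l\le L.\tag{7}$$

*Step 3: averaging over the scale.* If $\beta V+F_l$ were positive definite, (7) would finish the proof. For indefinite matrices we use a spectral averaging argument. Fix a positive definite $V$ satisfying (7), and define

$$f_l(r)=x_l^H(V/r+F_l)^{-1}x_l=\sum_i\frac{w_i\,r}{1+re_i}.$$

Here $e_i$ are the eigenvalues of $V^{-1/2}F_lV^{-1/2}$, and $w_i$ are the squared moduli of the coordinates of $V^{-1/2}x_l$ in its eigenbasis. The vector $V^{1/2}x_l$ is a null vector of this matrix. Taking its normalization as a basis vector gives the weight $1/(x_l^HVx_l)$. Hence

$$f_l'(r)=\sum_i\frac{w_i}{(1+re_i)^2}\ge\frac1{\eta\epsilon}.$$

The function $f_l$ has at most $K$ poles, so $\{r>0:|f_l(r)|\le1/\epsilon\}$ has length at most $2(K+1)\eta$. Thus all $|f_l(r)|$ exceed $1/\epsilon$ on a subset of $[2,3]$ of length at least $1/2$. On that subset, $\sigma_{\min}(V/r+F_l)\le\epsilon$ for every $l$. The variable $1/\beta$ is independent of $V$ and has density bounded below on $[2,3]$, which proves the lemma. ∎

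*Proof of Theorem 2.* Apply Lemmas 1 and 2. Let $m=KL+2$, so that $n\ge2m$. Rotate so that all $F_l$ are supported on the last $m$ coordinates, and reveal the first $n-m$ columns of $W$ as further queries.

Let $\mathcal G$ be the enlarged σ-field, and let $P,Q,S,T$ refer to this partition of $W$. By Lemma 1, $A=A_1+(0\oplus S)$, where $A_1$, $P$, $Q$ and $\operatorname{tr}S$ are $\mathcal G$-measurable, and $\overline S$ is independent of $\mathcal G$.

For suitable constants $c_1\le1\le C_1$, each of the following $\mathcal G$-measurable events has probability at least $0.9$.

1. $\operatorname{tr}S\le C_1$. This follows from (W1).
2. $\|P^{-1}\|\le C_1n$. This follows from $\mathbb E\operatorname{tr}P^{-1}=(n-m)/(m+a)$.
3. $\lambda_K(A_1)\ge c_1N$. Indeed $\lambda_K(A_1)\ge\lambda_{K+m}(A)$. Use (W4) for large $N$, and almost sure positivity for the finitely many other $N\ge2m$.
4. $T^HT\succeq c_1nI$. Write $T^HT=I+\Gamma P^{-1}\Gamma^H$ with $\Gamma=QP^{-1/2}$. Conditioning on $\Gamma$ and applying (W1) and (W2) to $P$ gives $\Gamma P^{-1}\Gamma^H=(\Gamma\Gamma^H)^{1/2}\Omega^{-1}(\Gamma\Gamma^H)^{1/2}$, where $\Omega\sim\mathcal W_m(2m+a)$. The law of $\Omega$ does not depend on $n$. The matrix $\Gamma\Gamma^H/n$ is almost surely positive definite and tends to $I$ in probability.

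All four events hold with probability at least $0.6$. Conditionally on $\mathcal G$, apply Lemma 4 to the matrices $F_l/\operatorname{tr}S$. With total probability at least $c\epsilon^d$, formula (3) then gives, for every $l$,

$$\|(W+F_l)^{-1}\|\ge\sigma_{\min}(T)^2\,\|(S+F_l)^{-1}\|-\|P^{-1}\|\ge n\Big(\frac{c_1}{C_1\epsilon}-C_1\Big).$$

On the same event, $\|A+E_l\|\ge\lambda_K(A)\ge\lambda_K(A_1)\ge c_1N$. Choose $1/\epsilon=(C_1/c_1)(t/c_1+C_1)$. Then $c/t\le\epsilon\le1$, and (4) yields $\hat\kappa\ge tNn$. ∎

The same arguments give the tail of the interlacing bound.

**Corollary 1.** *Let $d_\star=(K+1)(a+K+1)$. For all $N\ge N_0(a,K)$ and $t\ge1$,*

$$c\,t^{-d_\star}\le\mathbb P(\kappa_{\rm int}\ge tN^2)\le C\,t^{-d_\star}.$$

*Moreover, $d=d_\star$ if and only if $L\ge a+2K+1$.*

*Proof.* The upper bound follows from (1) and Theorem 1 with $L=a+2K+2$.

For the lower bound, use the four events above with $q=0$ and $L=1$. The $m\times(m+a)$ matrices of rank at most $m-K-1$ form a cone of codimension $d_\star$. By Lemma 3, $\overline S$ has $K+1$ eigenvalues at most $\epsilon$ with probability at least $c\epsilon^{d_\star}$. Since $A^{-1}\succeq TS^{-1}T^H$, this forces $\lambda_{N-K-1}\le C_1\epsilon/(c_1N)$. Take $\epsilon=c_1^2/(C_1t)$. The last statement follows from (2). ∎

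## IV. Proportional Rank: Feasibility and Optimality Study

Now let $K=\lfloor\gamma N\rfloor$. By (W4), $\lambda_K/N$ and $\lambda_{N-K-1}/N$ converge to quantiles of the Marchenko–Pastur law. As $\gamma\to0$, these are $4-o(1)$ and $(\pi^2/4+o(1))\gamma^2$. The interlacing bound is therefore asymptotic to $(16/\pi^2)N^2/K^2$.

Let $\xi_\star\approx4.3010$ be the largest root of $8\xi^3-28\xi^2-35\xi+32$, and define

$$s_\star=\xi_\star\sqrt{\frac{\xi_\star-4}{8\xi_\star+12}}\approx0.3464,\qquad C_\star=\frac4{s_\star}\approx11.55.$$

This section shows that $C_\star$ replaces $16/\pi^2$ when only $o(N)$ products are available.

These constants come from the cubic

$$p_\zeta(h)=h^3-\xi h^2+(\zeta+\xi)h-\xi\zeta,$$

whose discriminant in $h$ is

$$-4\zeta^3-4\xi(2\xi+3)\zeta^2+4\xi^2(5\xi-3-\xi^2)\zeta+\xi^3(\xi-4).$$

From now on $\xi=\xi_\star$. Its defining equation is equivalent to $s_\star^2=\xi^2(5\xi-3-\xi^2)$, so

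$$\operatorname{disc}p_\zeta=4(s_\star^2-\zeta^2)(\zeta+2\xi^2+3\xi).\tag{8}$$

We rely on two published results.

**Lemma 5 (from [12, Thm. 1.1] and [13, Cor. 2.2]).** *Let $W\sim\mathcal W_n(n+a)$. Let $F_n$ be deterministic Hermitian matrices such that the empirical spectrum of $F_n/n$ converges vaguely to a measure $\nu$ of mass at most one.*

*(i) Almost surely, the empirical spectrum of $(W+F_n)/n$ converges vaguely to a nonrandom measure $\mu$. Its transform $g(z)=\int(x-z)^{-1}d\mu(x)$ satisfies*

$$g=\int\frac{d\nu(x)}{x-w},\qquad w=z-u,\qquad u=\frac1{1+g},\qquad\operatorname{Im}z>0.\tag{9}$$

*(ii) Suppose that $\nu$ is a compactly supported probability measure, and that every neighborhood of its support eventually contains the spectrum of $F_n/n$. Then, almost surely, every neighborhood of $\operatorname{supp}\mu$ eventually contains the spectrum of $(W+F_n)/n$.*

The rank constraint means that $\nu=(1-\gamma)\delta_0+\gamma\nu_1$, where $\nu_1$ has mass at most one. Put $g_1=\int(x-w)^{-1}d\nu_1(x)$. Then (9) reads $g=-(1-\gamma)/w+\gamma g_1$, which rearranges to

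$$\gamma uw\,g_1=D-\gamma u,\qquad D\triangleq u^2+z(1-u).\tag{10}$$

Near the origin we use the scaled variables

$$z=\gamma^2\zeta,\qquad u=\gamma h,\qquad D=\gamma^2\Delta,\qquad\Delta=h^2+\zeta-\gamma\zeta h.\tag{11}$$

### A. Feasibility Study

**Theorem 3.** *For every $\delta>0$ there is $\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0)$, and let $K=\lfloor\gamma N\rfloor$ and $E=-\xi_\star K\,(I_K\oplus0)$. Then, as $N\to\infty$,*

$$\mathbb P\big(\kappa(A+E)\le(C_\star+\delta)N^2/K^2\big)\to1.$$

*Proof.* Here $\nu_1=\delta_{-\xi\gamma}$, so $g_1=-1/(\xi\gamma+w)$. Equations (10) and (11) give

$$(h-\gamma\zeta)\Delta-\xi(\Delta-h)=0.$$

This is a monic cubic in $h$, and it equals $p_\zeta(h)$ at $\gamma=0$. Fix $0<s<s_\star$. By (8), for small $\gamma$ it has three distinct real roots for every $\zeta\in[-s,s]$. Its constant term is $-\zeta(\xi+\gamma\zeta)$, so the roots are nonzero when $\zeta\ne0$.

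Since $g=1/(\gamma h)-1$, it follows that $\operatorname{Im}g(x+iy)\to0$ as $y\downarrow0$, locally uniformly for $0<|x|<s\gamma^2$. By Stieltjes inversion, $\mu$ has no mass there.

Suppose that $\mu$ had an atom of mass $b>0$ at zero. As $z=iy\to0$, we would have $zg\to-b$ and $w/z\to1+1/b$, with $g_1$ bounded. Then (9) would give $b=(1-\gamma)b/(1+b)$, which is impossible.

Thus $\operatorname{supp}\mu$ avoids $(-s\gamma^2,s\gamma^2)$, and Lemma 5(ii) gives $\sigma_{\min}(A+E)\ge(s\gamma^2-o(1))N$. Also $-\xi KI\preceq A+E\preceq A$, so $\|A+E\|\le(4+o(1))N$ when $\xi\gamma<4$. Taking $s$ close to $s_\star$ completes the proof. ∎

### B. Optimality Study

**Theorem 4.** *For every $\delta>0$ and $\alpha\in[0,1)$ there is $\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0)$ and let $K=\lfloor\gamma N\rfloor$. Every sequence of $(q,K,L)$-schemes with $q\le\alpha N$ and $\log L=o(N^2)$ satisfies, as $N\to\infty$,*

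$$\mathbb P\big(\hat\kappa\ge(C_\star-\delta)\,N(N-q)/K^2\big)\to1.$$

The main step is to show that no choice of update eigenvalues opens an asymptotically wider gap around zero. Studying gaps through the real values of the transform goes back to Marchenko and Pastur and to Silverstein and Choi [14]. Here the rank constraint supplies a monotone quantity that links the two ends of the gap.

**Lemma 6.** *For every $s>s_\star$ and all sufficiently small $\gamma>0$, the support of $\mu$ meets $J=[-s\gamma^2,s\gamma^2]$, whatever the measure $\nu_1$.*

*Proof.* Suppose otherwise, along a sequence $\gamma\to0$ with arbitrary measures $\nu_1$.

*Step 1: inequalities in the upper half-plane.* By (9),

$$\operatorname{Im}w=\operatorname{Im}z+|u|^2\operatorname{Im}g,\qquad\operatorname{Im}g=\operatorname{Im}w\int\frac{d\nu(x)}{|x-w|^2}.$$

Hence $|u|^2\int|x-w|^{-2}d\nu\le1$. Cauchy–Schwarz gives $\int|x-w|^{-2}d\nu_1\ge|g_1|^2$. Together with (10), this yields

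$$(1-\gamma)|u|^2+\gamma^{-1}|D-\gamma u|^2\le|w|^2.\tag{12}$$

Cauchy–Schwarz also gives $\operatorname{Im}g\ge|g|^2\operatorname{Im}w$ and $\operatorname{Im}g_1\ge|g_1|^2\operatorname{Im}w$. Consequently the two functions

$$-\frac1g-w=-\frac D{1-u},\qquad\Phi\triangleq\frac{g_1}{1+wg_1}=\frac{D-\gamma u}{wD}\tag{13}$$

have nonnegative imaginary part wherever they are defined in the upper half-plane. Such a function is nondecreasing on any real interval where it is analytic and real.

*Step 2: behavior on $J$.* The function $g$ is analytic near $J$, and real and increasing on $J$. Thus $u$ has no zeros there. It has no poles either, since the left side of (12) grows like $|u|^4$ and the right side like $|u|^2$. So $u$ is real analytic and decreasing on $J$, and (12) shows that $w\ne0$.

On $J$, inequality (12) simplifies to $D^2\le\gamma\big(2u^2(u-z)+z^2\big)$. In scaled variables,

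$$\Delta^2\le2h^2(h-\gamma\zeta)+\gamma\zeta^2.\tag{14}$$

At $\zeta=0$ this gives $0<h\le2$. Hence $h>0$ on all of $[-s,s]$, and (14) bounds $h$ there by a constant depending only on $s$. In particular, $u<1$ for small $\gamma$.

By (13), $D/(1-u)$ is nonincreasing on $J$. It is positive at the right endpoint, so $D>0$ throughout $J$. Therefore $\Phi$ is analytic and nondecreasing on $J$. In scaled variables,

$$\gamma\Phi=\frac{h-\Delta}{(h-\gamma\zeta)\Delta}.$$

*Step 3: the limit $\gamma\to0$.* Pass to a subsequence on which $h(\pm s)\to h_\pm$. Monotonicity of $h$ gives $h_+\le2$ and $h_-\ge h_+$. By (14), $(h_+^2+s)^2\le2h_+^3$, so $h_+>0$. The monotonicity of the two functions in (13) gives

$$h_-^2-s\ge h_+^2+s>0,\qquad\phi(-s,h_-)\le\phi(s,h_+),\tag{15}$$

where

$$\phi(\zeta,h)=\frac1{h^2+\zeta}-\frac1h=-\frac1\xi+\frac{p_\zeta(h)}{\xi h(h^2+\zeta)}.$$

By (8), each of $p_{\pm s_\star}$ has the form $(h-r)^2(h-r')$ with $r,r'$ real. Since $p_{s_\star}(2)=8-2\xi-(\xi-2)s_\star<0$, we have $p_{s_\star}\le0$ on $(0,2]$. Since $p_{-s_\star}(0)=\xi s_\star>0$, we have $p_{-s_\star}\ge0$ on $(0,\infty)$.

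The function $\phi$ is strictly decreasing in $\zeta$ while $h^2+\zeta>0$. Hence

$$\phi(s,h_+)<\phi(s_\star,h_+)\le-\frac1\xi\le\phi(-s_\star,h_-)<\phi(-s,h_-),$$

which contradicts (15). ∎

*Proof of Theorem 4.* Apply Lemmas 1 and 2. It suffices to treat subsequences on which $K/n\to\gamma'\in[\gamma,\gamma/(1-\alpha)]$. Fix $s_\star<s<s'$, and take $\gamma_0$ small enough that Lemma 6 holds for $s$ and every such $\gamma'$.

Let $f:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[-s\gamma'^2,s\gamma'^2]$, and zero outside $[-s'\gamma'^2,s'\gamma'^2]$. For a standard Gaussian $X\in\mathbb C^{n\times(n+a)}$, put

$$\psi_F(X)=\frac1n\operatorname{tr}f\Big(\frac{XX^H+F}n\Big).$$

There is $c>0$ such that $\mathbb E\psi_F\ge c$ for all large $n$ and all Hermitian $F$ of rank at most $K$. Otherwise, Helly's selection theorem and Lemma 5(i) would produce a limit $\mu$ with $\int f\,d\mu=0$, contrary to Lemma 6.

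Let $\mathcal B=\{X:\|X\|\le3\sqrt n\}$, a convex set whose probability tends to one. By the Hoffman–Wielandt inequality, $\psi_F$ is Lipschitz on $\mathcal B$ in the Frobenius norm, with constant $6\operatorname{Lip}(f)/n$. Composing with the nearest-point projection onto $\mathcal B$ makes it globally Lipschitz and changes its mean by $o(1)$. Gaussian concentration then gives, uniformly in $F$,

$$\mathbb P\big(X\in\mathcal B,\ \psi_F(X)=0\big)\le e^{-c'n^2}.\tag{16}$$

Let $W'=\tau'\,\overline W$, where $\tau'$ is an independent copy of $\operatorname{tr}W$. Then $W'\sim\mathcal W_n(n+a)$ is independent of $\mathcal F$. Since $\operatorname{tr}W/\tau'\to1$ in probability, we have $\|W-W'\|=o(n)$ in probability.

Condition on $\mathcal F$ and apply (16) to the $L$ candidates. Outside an event of probability $o(1)+Le^{-c'n^2}=o(1)$, every $l$ satisfies

$$\sigma_{\min}(A+E_l)\le\sigma_{\min}(W'+F_l)+o(n)\le(s'+o(1))\,K^2/n.$$

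Finally, $\|A+E_l\|\ge\lambda_K$, and $\lambda_K/N$ converges to a quantile that tends to 4 as $\gamma\to0$. Choosing $s'$ close to $s_\star$, and then $\gamma_0$ small, proves the theorem. ∎

## V. Discussion

### A. Candidates Versus Power Iterations

Table I evaluates (2) for square channels.

**Table I. Optimal tail exponent for $a=0$**

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ | $L=7$ | Interlacing bound |
|---|---|---|---|---|---|---|---|
| $K=1$ | 2 | 3 | 4 | 4 | 4 | 4 | 4 |
| $K=2$ | 3 | 5 | 7 | 8 | 9 | 9 | 9 |
| $K=3$ | 4 | 7 | 10 | 12 | 14 | 16 | 16 |

The first row is consistent with the gap between PIA and e-PIA reported in [1]. A single rank-one candidate has exponent at most 2 even after $N-6$ products, whether they are spent on power iteration, Lanczos or any other method. Three candidates chosen without any products have exponent 4.

The exponent also fixes the iteration budget. Started from $X_0=R/\|R\|^2$, the Schulz iteration for a Hermitian matrix $R$ has residual $\|I-RX_i\|=(1-\kappa(R)^{-2})^{2^i}$. Reaching a fixed residual therefore takes $2\log_2\kappa(R)+O(1)$ steps. Fix $a,K,L$, and let $N$ be large and $q\le N/2$. By Theorems 1 and 2, the least budget with small failure probability $p$ is

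$$4\log_2N+\frac2d\log_2\frac1p+O\Big(1+\iota\log\log\frac1p\Big).$$

### B. The Sign of the Update

Suppose that $E$ is chosen independently of $A$ and that $A+E\succ0$. Then $\sigma_{\min}(A+E)$ is at most the least eigenvalue of $A$ compressed to an $(N-K)$-dimensional subspace of $\ker E$. That compression has law $\mathcal W_{N-K}(N+a)$, and its least eigenvalue is asymptotic to $(1-\sqrt{1-\gamma})^2N$ [3].

As $\gamma\to0$, such a design cannot have a constant below 16. The indefinite design of Theorem 3 achieves about $11.55$. Allowing negative eigenvalues, as SR-1R does, thus helps even when no eigenvector is known.

The remaining ratio to the interlacing bound is $\pi^2C_\star/16\approx7.12$. By Theorem 4, for small $\gamma$ that bound stays out of reach even with $0.85N$ products.

### C. Scope

The results concern the zero-forcing Gram matrix of i.i.d. Rayleigh channels, with Hermitian updates and exact arithmetic. The lower bounds do not cover algorithms with further access to $A$, such as those that form $A^2$.

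Three points are not settled here. When $\iota=1$, Theorems 1 and 2 differ by a factor $\log t$. The factor $N-q$ in Theorem 4 is shown to be sharp only for $q=o(N)$. The range $1\ll K\ll N$ is not treated.

## VI. Conclusion

For nearly square i.i.d. Rayleigh channels, we have determined the limits of Hermitian low-rank regularization from matrix–vector products in two regimes. At fixed rank and list size, the optimal tail exponent is (2) for every budget up to $N-2KL-4$ products. Within that budget, $a+2K+1$ candidates are necessary and sufficient to match the exponent of the interlacing bound. At small proportional rank, with $o(N)$ products and $e^{o(N^2)}$ candidates, a negative diagonal update is asymptotically optimal and loses a factor of about $7.12$ against that bound.
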